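\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathsf{B}}
\newcommand{\php}{\mathsf{PHP}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\width}{\mathsf{width}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Exponent of OBDD Join Refutations\\ for Pigeonhole Formulas with Many Pigeons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tveretina, Sinz and Zantema showed that OBDD refutations of the formula for $n+1$ pigeons and $n$ holes have size $\Omega(1.14^n)$ if conjunction (join) is the only inference rule. Buss and Pitassi showed that resolution refutations become subexponential in $n$ when enough pigeons are added. We determine how much additional pigeons can help OBDDs. Let $\gamma=2^{1/(5-2\log_2(1+\sqrt2))}=1.3259\ldots$ For the standard encoding, without functionality clauses, and for any number $m>n$ of pigeons, every refutation by join and reordering contains an OBDD of size $\Omega(\gamma^n/n)$. For $m\ge n^2$ there is a refutation of size $O(n^5\gamma^n)$ that uses only join.
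\end{abstract}

\section{Introduction}

If $m>n$, then $m$ pigeons cannot sit in $n$ holes without sharing a hole. The unsatisfiable CNF $\php^m_n$ asserts that they can. For $m=n+1$ it goes back to Cook and Reckhow \cite{CR1979}, and for larger $m$ it is called a \emph{weak} pigeonhole formula.

Additional pigeons cannot make the formula harder, since a refutation may ignore them. They can make it much easier. Resolution needs size $2^{\Omega(n)}$ for $m=n+1$ \cite{H1985}, but Buss and Pitassi found refutations of size $2^{O(\sqrt{n\log n})}$ for sufficiently large $m$ \cite{BP1998}. A resolution lower bound $2^{n^{\Omega(1)}}$ valid for all $m$ required new methods \cite{R2004}.

\emph{Ordered Binary Decision Diagrams} (OBDDs) represent Boolean functions canonically and support conjunction efficiently \cite{B1986}. Atserias, Kolaitis and Vardi studied them as lines of a proof system \cite{AKV2004}. We consider the fragment with the rules \emph{axiom} and \emph{join}: the clauses are turned into OBDDs, and these are conjoined in any manner until the constant $0$ appears. Our lower bound also allows the \emph{reordering} rule of \cite{IKRS2020}. We do not allow projection or weakening, with which the pigeonhole formulas have polynomial refutations \cite{AKV2004,CZ2009}.

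Groote and Zantema proved an exponential lower bound for one way of joining the clauses of $\php^{n+1}_n$ \cite{GZ2003}. Tveretina, Sinz and Zantema covered all ways of joining them. They obtained the bound $\Omega(1.025^n)$ in \cite{TSZ2009} and $\Omega(1.14^n)$ in \cite{TSZ2010}. Itsykson, Knop, Romashchenko and Sokolov proved a bound $2^{\Omega(n)}$ in the presence of reordering \cite{IKRS2020}. These results concern a minimally unsatisfiable formula, so that a refutation has to collect every clause. For large $m$ a refutation may instead select one of many unsatisfiable subformulas. Among them are the $n$-coloring formulas of all graphs on $m$ vertices with chromatic number greater than $n$. We know of no earlier exponential lower bound in this proof system that holds for all $m$.

In this paper we find the best base that such a lower bound can have. Let
\[
\lambda=5-2\log_2(1+\sqrt2)=2.4568\ldots,\qquad \gamma=2^{1/\lambda}=1.3259\ldots
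\]
We prove that, for every $m>n$, every refutation of $\php^m_n$ by join and reordering contains an OBDD of size $\Omega(\gamma^n/n)$. For $m\ge n^2$ we construct a refutation of size $O(n^5\gamma^n)$ with a single variable order. Thus the bounds of \cite{TSZ2009,TSZ2010} extend to any number of pigeons with a larger base, and this base is optimal. Additional pigeons do give an exponential saving over $m=n+1$, but there is no analogue of the subexponential refutations of Buss and Pitassi. All statements refer to the encoding used in \cite{TSZ2009}, which has no functionality or onto clauses.

Section~\ref{prel} fixes the notation. Section~\ref{main_result} contains the construction and the lower bound, and Section~\ref{conclusion} lists some questions that remain.

\section{Preliminaries}\label{prel}

We regard a CNF as a set of clauses, and a \emph{subformula} as a subset. An assignment is identified with the set of variables that it makes true, and a \emph{model} is a satisfying assignment. We write $\binom{y}{\le a}=\sum_{i\le a}\binom yi$. By Pascal's rule, $2^{-y}\binom{y}{\le a}$ is non-increasing in $y$. The constant $\lambda$ enters both of our bounds through the identity
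\begin{equation}\label{identity}
\sum_{i=0}^T\binom Ti2^{-i/2}=\bigl(1+2^{-1/2}\bigr)^T=2^{(2-\lambda/2)T}.
\end{equation}

\subsection{Ordered Binary Decision Diagrams}

For a total order $\prec$ on the variables, $\B(\varphi,\prec)$ denotes the reduced OBDD of $\varphi$ \cite{B1986}. Its size is its number of nodes, terminals included.

\begin{definition}[OBDD refutation]
An OBDD refutation of a CNF $\Phi$ is a sequence $\B(\varphi_1,\prec_1),\dots,\B(\varphi_l,\prec_l)$ in which $\varphi_l$ is unsatisfiable and each line $i$ is obtained by one of the following rules.
\begin{itemize}
\item (Axiom) $\varphi_i$ consists of one clause of $\Phi$.
\item (Join) $\varphi_i=\varphi_{i'}\cup\varphi_{i''}$ for some $i',i''<i$, and the three lines have the same order.
\item (Reordering) $\varphi_i=\varphi_{i'}$ for some $i'<i$.
\end{itemize}
The size of the refutation is the sum of the sizes of its OBDDs.
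\end{definition}

Fix an order. At the \emph{cut} $t$, the first $t$ variables are \emph{black} and the others are \emph{white}. The \emph{black part} of an assignment is the set of its true black variables. Assigning values to all black variables turns $\varphi$ into a \emph{subfunction} of the white variables. Let $\width(\varphi,\prec)$ be the largest number of different subfunctions at any one cut. If $N$ variables occur in $\varphi$, the structure theorem for OBDDs \cite{SW1993} gives
\begin{equation}\label{structure}
\width(\varphi,\prec)\le\size(\B(\varphi,\prec))\le N\cdot\width(\varphi,\prec)+2.
\end{equation}

\subsection{The pigeonhole formula}

The variables $P_{ij}$ form a matrix with $m$ rows and $n$ columns, and
\[
\php^m_n=\bigwedge_{i=1}^m\Bigl(\bigvee_{j=1}^nP_{ij}\Bigr)\ \wedge\bigwedge_{\substack{1\le i<i'\le m\\ 1\le j\le n}}(\lnot P_{ij}\vee\lnot P_{i'j}).
\]

Let $\varphi$ be a subformula. A \emph{pigeon} of $\varphi$ is a row whose positive clause belongs to $\varphi$. Two variables $u,v$ are \emph{neighbors} if $\lnot u\vee\lnot v$ belongs to $\varphi$. This defines a graph on all $mn$ variables, and the models of $\varphi$ are the independent sets that meet every pigeon. The connected components of the graph are the \emph{cells} of $\varphi$. Each cell lies in one column, so the $n$ variables of a row lie in $n$ different cells.

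At a given cut, a clause $\lnot u\vee\lnot v$ with $u$ black and $v$ white is \emph{crossing}. A variable is \emph{dead} if it is black and has no white neighbor. When the cut advances by one step, all variables that become black or dead lie in one cell.

We distinguish subfunctions by a positive or by a negative clause, as is done in the two cases of the proof in \cite{TSZ2009}. Two sets $A,A'$ of black variables \emph{clash} if, possibly after exchanging them, $\varphi$ has a model $M$ with black part $A'$ such that
\begin{itemize}
\item[(a)] some pigeon contains no variable of $A$ and no white variable of $M$, or
\item[(b)] for some crossing clause $\lnot u\vee\lnot v$ we have $u\in A$, and $v$ has no neighbor in $M$.
\end{itemize}

\begin{lemma}\label{clash}
Sets that clash give different subfunctions of $\varphi$.
\end{lemma}
\begin{proof}
Take the white variables of $M$, together with $v$ in case (b). They extend $A'$ to a model, but they do not extend $A$ to a model.
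\end{proof}

\section{The main result}\label{main_result}

We begin with the construction, which explains the constant $\lambda$. Throughout this section $n$ is larger than a suitable absolute constant.

\subsection{A chain of groups of pigeons}

We arrange the pigeons in groups, and make consecutive groups compete for a few holes. In the middle of a group, an OBDD must remember which of its pigeons have been placed. Near the beginning of the group few of them can have been placed, and near the end few can remain. This leaves room to remember which of the shared holes are occupied. Finally, the information is divided between the two operands of the last join, whose result is a single node.

\begin{lemma}\label{upper}
If $L\ge2$ and $m\ge Ln$, then $\php^m_n$ has an OBDD refutation without reordering of size
\[O\bigl(L^2n^3\,2^{n/(\lambda-(\lambda-2)/L)}\bigr).\]
\end{lemma}
\begin{proof}
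Put $T=\lceil(n+1)/(\lambda-(\lambda-2)/L)\rceil$ and $h=\lfloor(\lambda-2)T\rfloor$. Then $2h\le2T\le n$ and
\begin{equation}\label{excess}
2T+h(1-1/L)>n.
\end{equation}
We use $L$ disjoint groups of $2T$ rows each. A \emph{block} consists of the variables of one group in one column. Fix two disjoint sets $J_0,J_1$ of $h$ columns each. The \emph{entry blocks} of group $g$ are those in the columns of $J_{g\bmod2}$, and its \emph{exit blocks} are those in the columns of $J_{(g+1)\bmod2}$. A \emph{link} is the union of an exit block of group $g<L$ and the entry block of group $g+1$ in the same column. Number the $h$ links between two consecutive groups by increasing column. The \emph{constraint} of a block or link is the set of all negative clauses on its variables.

Divide each group into two halves of $T$ rows. For $s=1,2$, let $\varphi_s$ consist of the constraints of all blocks, the constraints of the links whose number is congruent to $s$ modulo $2$, and the positive clauses of the $s$-th half of every group. The negative clauses of $\varphi_1\cup\varphi_2$ allow at most $Ln-(L-1)h$ true variables in the groups, and the positive clauses require $2TL$. By \eqref{excess}, $\varphi_1\cup\varphi_2$ is unsatisfiable.

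Order the variables group by group, and block by block within a group. The entry blocks come first and the exit blocks last, each by increasing column. Unused rows go at the end.

The constraint of a block or link is derived as follows. For each of its variables, join the clauses containing that variable, and then join the resulting stars. A part of a star has width at most $4$. A union of complete stars has width at most $6$: it suffices to count the true centers up to two and the other true variables up to one. So each constraint has a derivation of size $O(T^3)$.

To derive $\varphi_s$, join the block constraints one at a time, which keeps the width at most $3$. Then add the link constraints and the positive clauses one at a time. Let $\psi$ be a formula obtained in this second phase. Consider a cut, and call the block and the group of the first white variable \emph{current}. A nonzero subfunction of $\psi$ is determined by the following data:
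\begin{itemize}
\item whether the current block has a true black variable;
\item for each link of $\psi$ whose first block is entirely black and whose second block is not, whether the first block has a true variable;
\item which of the at most $T$ pigeons of $\psi$ in the current group have a true black variable.
\end{itemize}
If the current block is neither an entry nor an exit block, no link is relevant, and there are at most $2^{T+1}$ possibilities. If it is the $r$-th entry block, at most $r$ pigeons of the group are satisfied. If it is the $r$-th last exit block, at most $r$ of them are unsatisfied, since the subfunction is nonzero. In both cases at most $(h-r)/2+1$ links are relevant. By \eqref{identity}, the number of possibilities is at most
\[
4\cdot2^{(h-r)/2}\binom T{\le r}\le4\cdot2^{h/2}\sum_{i=0}^T\binom Ti2^{-i/2}\le2^{T+2}.
\]
Hence each of the $O(Ln)$ OBDDs in these two phases has size $O(Ln^22^T)$, by \eqref{structure}. Joining $\varphi_1$ and $\varphi_2$ completes the refutation.
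\end{proof}

\subsection{Robust subformulas}

For the lower bound we show that a strong form of satisfiability is preserved by joins as long as the OBDDs are small. From now on $T$ is the largest multiple of $200$ with $\lambda T\le n$. Let $a$ be the index of a largest term of the sum in \eqref{identity}, so that
\begin{equation}\label{mode}
\binom Ta\ge\frac{2^{a/2+(2-\lambda/2)T}}{T+1}.
\end{equation}
The number $a$ is a mode of the binomial distribution with parameters $T$ and $\sqrt2-1$. Therefore $0.414T\le a\le0.415T$. Put
\[
b=0.4T,\qquad d=0.045T,\qquad D=1.01T,\qquad k=1.045T,\qquad \omega=\frac{2^{T-101}}{T+1}.
\]
Since $n\ge2.4568T$, we have $n-D\ge b+k>D$ and $n-a\ge2.0418T$. We also have
\begin{equation}\label{numbers}
\binom k{\le b}\ge2^{T+1},\qquad\binom{1.03T}{\le a}\ge2^{T+1},\qquad2^{2d}\binom{D-2d}{\le a}\ge2^{T+1}.
\end{equation}
Indeed, $\binom yi\ge2^{yH(i/y)}/(y+1)$ for the binary entropy function $H$, and the numbers
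\[
1.045\,H(0.4/1.045),\qquad1.03\,H(0.414/1.03),\qquad0.09+0.92\,H(0.45)
\]
all exceed $1.001$.

\begin{definition}
A subformula of $\php^m_n$ is \emph{robust} if, whenever at most $D$ variables in each row are forbidden, it has a model without forbidden variables. It is \emph{narrow} for an order if its width is less than $\omega$.
\end{definition}

In the rest of this subsection we fix an order and subformulas $\psi\subseteq\varphi$. The word ``cell'' always refers to the larger formula $\varphi$.

\begin{lemma}\label{complete}
Let $\psi$ be robust, and fix a cut. Suppose that at most $D$ cells are \emph{reserved}, and that $X$ consists of at most one variable from each of them. Let $Q$ be a set of rows, each having at most $D$ variables that are black or lie in reserved cells. Then $X$ extends to a model of $\psi$ by adding exactly one variable in each pigeon of $\psi$ that it does not meet. The added variables can be taken outside the reserved cells, and white in the rows of $Q$.
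\end{lemma}
\begin{proof}
Forbid the variables of the reserved cells and the black variables of the rows in $Q$. Take the added variables from a model without forbidden variables. They have no neighbors in $X$, and $X$ is independent.
\end{proof}

\begin{lemma}\label{middle}
Let $\psi$ be robust and narrow. Fix a cut and $c\ge0$ cells, each containing a crossing clause of $\psi$. Then $c<T$, and fewer than $T-c/2$ pigeons of $\psi$ have at least $T$ white variables and also, outside these cells, at least $(T-c)/2$ black variables.
\end{lemma}
\begin{proof}
Suppose not. If $c\ge T$, discard cells until $c=T$. Reserve the $c$ cells and fix a crossing clause of $\psi$ in each. Choose at most $c/2$ of these clauses and put their black variables into $X$. By a rule depending only on this choice, select $T-c$ pigeons of the stated kind that $X$ does not meet. Choose at most half of them and add a black variable of each to $X$. Then add a white variable of each of the other selected pigeons. Each time, use an unreserved cell and reserve it. The assumptions make this possible, and $T$ cells are reserved in the end. Extend $X$ by Lemma~\ref{complete} with $Q=\emptyset$.

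There are at least $2^{c-1}2^{T-c-1}>\omega$ ways to make the two choices. If the chosen sets of clauses differ, the black parts of the resulting models clash by (b). Otherwise the chosen sets of pigeons differ, and the black parts clash by (a). By Lemma~\ref{clash}, $\psi$ is not narrow.
\end{proof}

The next definition describes situations like the one near the beginning of a group in Lemma~\ref{upper}.

\begin{definition}
A \emph{configuration} for $\psi$ at a cut is a set of \emph{items} of three kinds.
\begin{itemize}
\item A \emph{clause item} is a crossing clause of $\psi$. It \emph{locks} its cell.
\item A \emph{variable item} is a white variable in a pigeon of $\psi$ that has at least $D$ black variables. It also locks its cell.
\item A \emph{row item} is a pigeon of $\psi$ with fewer than $D$ black variables, at least $a$ of which lie in unlocked cells.
\end{itemize}
No cell may be locked twice. The pigeons of the variable items and row items must be pairwise different, and none of them may contain the black variable of a clause item. An item is \emph{low} if it is a row item with fewer than $a+d$ black variables in unlocked cells.
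\end{definition}

\begin{lemma}\label{config}
Let $\psi$ be robust and narrow. Suppose a configuration for $\psi$ has $\kappa\ge D$ items, $y$ of which are low. Then $\kappa<1.03T$ and $y>0.92T$. If $\kappa\ge(n-a)/2-100$, then $y>T$.
\end{lemma}
\begin{proof}
Put $f=\kappa-y$ and $g=\min(f,2d)$. Select $g$ items that are not low and call them \emph{special}. If $f\ge2d$, select any $z=D-2d$ further items. If $f<2d$, select all $z=y$ low items. Let $S$ consist of at most $g/2$ special items and at most $a$ of the other selected items. We build a set $X$ from the selected items, reserving a new cell for each variable that we put into $X$.
\begin{enumerate}
\item Each clause item reserves its cell, and contributes its black variable if the item is in $S$. Each variable item outside $S$ contributes itself.
\item Each row item in $S$ contributes a black variable from an unlocked cell, with the special items going last. This is possible because $S$ has at most $a$ items that are not special, and at most $a+d$ items altogether.
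\item Each variable item in $S$ contributes a black variable of its pigeon.
\item If $f<2d$, let $Q$ be the set of low items outside $S$. Otherwise let $Q=\emptyset$. Each row item outside $S\cup Q$ contributes a white variable.
\end{enumerate}
In total $D$ cells are reserved if $f\ge2d$, and at most $f+a<D$ otherwise. Every item in steps 3 and 4 has at least $D$ variables to choose from, so these steps are possible.

Suppose $f<2d$. A row of $Q$ has fewer than $a+d$ black variables in unlocked cells. At most $f+d+a$ cells are locked or reserved: one for each special item, a second one for each variable item in $S$, and one for each low item in $S$. The sum of these two bounds is at most $2a+4d\le D$. In both cases, therefore, Lemma~\ref{complete} extends $X$ to a model of $\psi$.

If two sets $S$ differ in a clause item, the black parts of their models clash by (b). If they differ in another item, its pigeon has exactly one true variable in each model, black in one and white in the other. Then the black parts clash by (a). Consequently
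\[\omega>2^{g-1}\binom z{\le a}.\]
By the last inequality of \eqref{numbers} we have $f<2d$. So $y>D-2d=0.92T$, and
\[\omega>2^{\kappa-1}\cdot2^{-y}\binom y{\le a}.\]
The right side does not increase if $y$ is replaced by a larger number. Replacing $y$ by $\kappa$ and using \eqref{numbers} gives $\kappa<1.03T$. If $y\le T$, replacing $y$ by $T$ and using \eqref{mode} gives
\[\omega>\frac{2^{T-1+\kappa-(\lambda T-a)/2}}{T+1},\]
and hence $\kappa<(\lambda T-a)/2-100\le(n-a)/2-100$.
\end{proof}

\subsection{Joining two robust subformulas}

Throughout this subsection we fix an order and assume that
\begin{center}
$\varphi=\varphi_1\cup\varphi_2$, where $\varphi_1$ and $\varphi_2$ are robust and narrow.
\end{center}
Cells, neighbors, pigeons and dead variables refer to $\varphi$. We first show that $\varphi$ has no large configuration that is crowded into few cells. This lets us extend partial solutions to models by a sweep through the order. We then use these extensions to show that $\varphi$ is robust if it is narrow.

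\begin{lemma}\label{crowded}
Suppose a configuration for $\varphi$ has $\kappa$ items. Let $U$ be a set of at least $n-a$ cells that includes the locked cells and the cells of all white variables of the row items. Then $|U|>\kappa+200$.
\end{lemma}
\begin{proof}
Suppose $|U|\le\kappa+200$, and let $t$ be the cut of the configuration. Assign each clause item to a formula $\varphi_s$ containing it, and each other item to a formula $\varphi_s$ containing the positive clause of its pigeon. This gives configurations for $\varphi_1$ and $\varphi_2$, say with $\kappa_1\ge\kappa_2$ items. We call an item low if it is low in its own part.

We have $\kappa_1\ge(n-a)/2-100\ge D$. By Lemma~\ref{config}, the first part has more than $T$ low items, and $\kappa_1<1.03T$. Hence $\kappa_2>n-a-200-1.03T\ge D$. By the same lemma, the second part has more than $0.92T$ low items, and $\kappa_2<1.03T$. It follows that $|U|\le2.07T$. The variables of a low item outside the cells of $U$ are black and lie in unlocked cells. So their number is less than $a+d\le0.46T$, and it is at least $n-|U|>0.3T$.

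At the cut $t$ every row item has more than $T$ white variables. Move to the first later cut at which some low item $p$, of either part, has exactly $T$ white variables. All low items still have at least $T$ white variables. By Lemma~\ref{middle} for $\varphi_1$ with $c=0$, some low item $q$ has fewer than $T/2$ black variables at this cut.

Now more than $n-1.46T$ cells of $U$ contain a black variable of $p$, and more than $n-0.5T$ cells of $U$ contain a white variable of $q$. At least
\[2n-1.96T-2.07T>0.8T\]
cells of $U$ contain both. Since cells are connected, each of these contains a crossing clause of $\varphi$. Thus for some $s$ there are $c=0.4T$ cells of $U$ that contain crossing clauses of $\varphi_s$. The $s$-th part has more than $T-c/2=0.8T$ low items. Each of them has at least $T$ white variables, and at least $(T-c)/2=0.3T$ black variables outside the cells of $U$. This contradicts Lemma~\ref{middle}.
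\end{proof}

\begin{lemma}\label{extend}
Let $X$ be an independent set with the following properties at a cut $t$.
\begin{itemize}
\item[(i)] Every white member of $X$ lies in a pigeon that contains no other member of $X$.
\item[(ii)] Every pigeon not met by $X$ has at most $b$ dead variables.
\end{itemize}
Then $\varphi$ has a model $M$ with the same black part as $X$, such that no row meeting this black part contains a white variable of $M$. If a white variable $v$ with no neighbor in $X$ is given, then $M$ can also be chosen to contain no neighbor of $v$.
\end{lemma}
\begin{proof}
Call a variable a \emph{frontier variable} if it is black and not dead at $t$. We first choose some of them as \emph{anchors}. As long as some row has more than $a-b$ frontier variables in cells without an anchor, declare all frontier variables of that row to be anchors. By Lemma~\ref{middle}, fewer than $2T$ cells contain a crossing clause of $\varphi$. Since $a-b\ge0.014T$, fewer than $143$ rows contain anchors.

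We now advance the cut from $t$ to the end of the order, changing $X$ on the way. Each member of $X$ is either \emph{fixed} or \emph{provisional}. Initially the black members are fixed and the white members are provisional. A cell is \emph{blocked} if it contains $v$, or a fixed member that is not dead, or an anchor that is not dead. The \emph{age} of a pigeon is the number of its black variables in unblocked cells. We maintain the following at the current cut:
\begin{itemize}
\item $X$ is independent, satisfies (i), and contains no neighbor of $v$;
\item every black member is fixed, and every fixed white member lies in a pigeon with at least $D$ black variables;
\item every pigeon not met by $X$ has age at most $a$.
\end{itemize}
Initially the last condition holds by (ii) and the choice of the anchors. At each cut, apply the first applicable rule below until none applies.
\begin{enumerate}
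\item Fix a provisional member whose pigeon has at least $D$ black variables.
\item Remove a provisional member whose pigeon has age less than $a$.
\item If a pigeon $p$ of age $a$ is not met by $X$, give it a provisional member as follows.
\end{enumerate}

Let $Y$ consist of $p$ and the pigeons with provisional members. For $R\subseteq Y$, let $N(R)$ be the set of unblocked cells containing a white variable of a pigeon in $R$. Choose $R$ to maximize $|R|-|N(R)|$. Comparing with the empty set shows that $|N(R)|\le|R|$.

We claim that $p\notin R$. Suppose otherwise, and let $U$ consist of the blocked cells and $N(R)$. Since $p$ has age $a$, we have $|U|\ge n-a$. In each blocked cell other than that of $v$, choose a fixed member or an anchor that is not dead. If it is black, take a crossing clause containing it as a clause item. If it is white, take it as a variable item. Take the pigeons of $R\setminus\{p\}$ as row items; they qualify because rules 1 and 2 do not apply. Finally, discard the variable items and row items whose pigeons contain anchors. By (i), fewer than $143$ items are discarded, and the rest form a configuration for $\varphi$. It has at least $|U|-145$ items, which contradicts Lemma~\ref{crowded}.

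By the choice of $R$, every $R'\subseteq Y\setminus R$ satisfies $|N(R')\setminus N(R)|\ge|R'|$. By Hall's theorem, the pigeons of $Y\setminus R$ have white variables in pairwise different unblocked cells outside $N(R)$. Make these variables their provisional members, in place of any previous ones. The cells used contain neither $v$ nor a provisional member of a pigeon in $R$, and all fixed members in them are dead. So the conditions are maintained, and $X$ now meets $p$.

No rule increases an age. Hence each rule applies at most once to each pigeon at a given cut, and the process stops. At that point every pigeon not met by $X$ has age less than $a$. Advance the cut by one step, and fix the new black variable if it is a provisional member. Only one cell is affected, so each age grows by at most one, and the conditions still hold.

At the last cut all variables are dead, and every pigeon has age at least $n-1>a$. Thus $X$ has become a model. We added and removed only variables that are white at $t$, and we added none to a row with a fixed member.
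\end{proof}

\begin{lemma}\label{join}
If $\varphi$ is narrow, then it is robust.
\end{lemma}
\begin{proof}
Forbid at most $D$ variables in each row, and call the others \emph{allowed}. Each row has at least $b+k$ allowed variables. For a pigeon $p$, let $e(p)$ be the first cut at which $p$ has $b$ dead variables. It then has exactly $b$ of them, which we call its \emph{spares}.

\smallskip\noindent\emph{A greedy attempt.}
We go through the pigeons in order of non-decreasing $e(p)$ and try to give each an allowed variable as its \emph{home}. When $p$ is treated, we work at the cut $e(p)$. Delete from the graph those black variables of earlier pigeons that are neither spares nor homes. Call the components of the remaining graph \emph{pieces}. As the home of $p$, choose an allowed variable of $p$ whose piece is entirely white and contains no home.

The deleted set only grows, so pieces only split. Therefore the homes always lie in different pieces, and the piece of the home of a pigeon $q$ always lies entirely after the cut $e(q)$. If every pigeon gets a home, the homes form a model without forbidden variables.

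Suppose instead that the attempt fails at $p$. We show that $\varphi$ is not narrow. Fix the cut $e(p)$ and the pieces at this stage. Choose $k$ allowed variables of $p$ that are not spares, and \emph{mark} their $k$ pieces. None of these variables is dead, and no white variable has been deleted. Thus every marked piece has a white variable. Since the attempt failed, every marked piece either is entirely white and contains a home, or contains a crossing clause.

\smallskip\noindent\emph{Many partial solutions.}
We build a set $X$ with at most one variable in each piece. Initially all pieces are \emph{open}. The pigeons that have homes take turns, in decreasing order of the first variables of their home pieces. The \emph{candidates} of a pigeon are its home followed by its $b$ spares. In its turn, a pigeon considers its first candidate $x$ in an open piece $K$, and closes $K$. The \emph{regular move} puts $x$ into $X$ and ends the turn. If $K$ is marked, the pigeon may instead \emph{deviate}, after which its turn continues:
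\begin{itemize}
\item if $x$ is not dead, nothing is put into $X$;
\item if $x$ is dead, then $K$ contains a crossing clause $\lnot u\vee\lnot v$, and its black variable $u$ is put into $X$.
\end{itemize}
After its turn a pigeon is \emph{finished}, and its home piece is closed. When all turns are over, close the remaining marked pieces in a fixed order. Each contains no home, so it contains a crossing clause $\lnot u\vee\lnot v$. Here the regular move adds nothing, and the deviation adds $u$. We allow at most $b$ deviations in the whole run.

A pigeon $q$ never runs out of candidates. Indeed, during the turns, the number of closed pieces is the number of finished pigeons plus the number of deviations. The home pieces of the finished pigeons are closed and pairwise different. They begin later than the home piece of $q$, hence after the cut $e(q)$, and so they contain no candidate of $q$. Thus at most $b$ of the $b+1$ candidates of $q$ lie in closed pieces.

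Each run closes each marked piece exactly once. So there is one run for every sequence of $k$ decisions with at most $b$ deviations, which gives $\binom k{\le b}$ runs.

Every resulting set $X$ is independent and satisfies the assumptions of Lemma~\ref{extend}. For (i), a white member is the home of a pigeon $q$, added by the regular move of $q$. The only undeleted black variables of $q$ are then its spares, which are dead, so no deviation adds a variable of $q$. For (ii), a pigeon $q$ not met by $X$ has no home, and so $e(q)\ge e(p)$.

\smallskip\noindent\emph{Different runs clash.}
Consider the first move at which two runs differ. It closes the same marked piece $K$ in both, and no later move adds a variable of $K$. In each of the following cases, Lemma~\ref{extend} provides the model required for a clash.
\begin{itemize}
\item The candidate $x$ is white. Its pigeon has no black member in the regular run, and receives a spare in the deviating run. The black parts clash by (a).
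\item The candidate $x$ is black and has a white neighbor $v$. Then $v\in K$. The regular run contains $x$, and the deviating run contains no neighbor of $v$. The black parts clash by (b).
\item The candidate is dead, or the move comes after all turns. The deviating run contains the variable $u$ of a crossing clause $\lnot u\vee\lnot v$ in $K$. In the regular run $K$ contributes at most a dead variable, so $v$ has no neighbor in $X$. The black parts clash by (b).
\end{itemize}
By Lemma~\ref{clash} and \eqref{numbers}, the width of $\varphi$ is at least $\binom k{\le b}>\omega$.
\end{proof}

\subsection{The size of the smallest refutation}

\begin{theorem}\label{main}
Let $\gamma=2^{1/(5-2\log_2(1+\sqrt2))}=1.3259\ldots$ The following hold with constants independent of $m$.
\begin{enumerate}
\item For every $m>n$, every refutation of $\php^m_n$ by axiom, join and reordering contains an OBDD of size $\Omega(\gamma^n/n)$.
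\item For every $m\ge n^2$, there is a refutation of $\php^m_n$ by axiom and join of size $O(n^5\gamma^n)$.
\end{enumerate}
Moreover, whenever $m/n\to\infty$, the smallest refutation has size $\gamma^{n+o(n)}$, with or without reordering.
\end{theorem}
\begin{proof}
Suppose all OBDDs of a refutation have size less than $\omega$. By \eqref{structure}, the formula of each line is narrow for the order of that line. A single clause is robust because $n>D$. Robustness does not depend on the order, so reordering preserves it. By Lemma~\ref{join}, every join of the refutation preserves it as well. Thus the last formula is robust and hence satisfiable, a contradiction. Since $T>n/\lambda-200$, we have $\omega\ge2^{-301}\gamma^n/n$. This proves the first statement.

The second statement is Lemma~\ref{upper} with $L=n$, for which the exponent is $n/\lambda+O(1)$. For the last statement take $L=\min(n,\lfloor m/n\rfloor)$.
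\end{proof}

\begin{remark}
The additional pigeons are essential for the upper bound. With $L=2$, Lemma~\ref{upper} already gives size $O(1.365^n)$ for $2n$ pigeons, whereas $n+1$ pigeons require size $\Omega(1.414^n)$. The latter follows by combining the analysis of the last join from \cite{IKRS2020} with the counting argument for permutation matrices from \cite{KMW1991}. We include the details for comparison.

Since $\php^{n+1}_n$ is minimally unsatisfiable, every refutation joins two subformulas $\varphi_1,\varphi_2$ that together contain all clauses, while each $\varphi_s$ omits some clause $C_s$. Choose four rows and three columns that include the row of each positive $C_s$, and the rows and the column of each negative $C_s$. For each $s$, assign all variables in these rows and columns so that the true ones lie in their intersection and only $C_s$ is falsified. Restrict $\varphi_s$ by this assignment. The conjunction of the two restricted formulas is $\php^r_r$ with $r=n-3$, whose models are the permutation matrices.

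Each permutation matrix has a cut with exactly $\lfloor r/2\rfloor$ true black variables. If two matrices have the same such cut and the same subfunction there, their black parts cover the same rows and columns. Thus at most $\lfloor r/2\rfloor!\,\lceil r/2\rceil!$ matrices share a cut and a subfunction. Restriction does not increase width, and the width of a conjunction is at most the product of the widths. So the widths of $\varphi_1$ and $\varphi_2$ have product at least $\binom r{\lfloor r/2\rfloor}/(r^2+1)$, and one of them is $\Omega(1.414^n)$.
\end{remark}

\section{Conclusions}\label{conclusion}

The exponential lower bound of \cite{TSZ2009} survives both reordering and the addition of arbitrarily many pigeons. In this generality its best possible base is $\gamma=1.3259\ldots$ Quadratically many pigeons attain the bound up to a polynomial factor, so further pigeons can save at most a polynomial factor. This is in contrast with resolution, where enough pigeons make the refutations subexponential in $n$.

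We have not determined the base for $m=Ln$ with a constant $L\ge2$. It lies between $\gamma$ and the value given by Lemma~\ref{upper}. Nor does our lower bound cover the formulas with functionality clauses, since the models in its proof may put one pigeon into several holes. The same questions can be asked for refutations whose lines are structured circuits \cite{CM2022,BM2026}.

\end{document}
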